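# Matrix Completion and Performance Guarantees for Polyploid Haplotyping with Arbitrary Read Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assembling the haplotypes of an organism with $k$ copies of each chromosome is a rank-$k$ matrix completion problem whose observed entries are dictated by the sequencing technology. We show that one parameter governs this problem for every read layout: the number $\kappa$ of sites and reads that must be deleted to disconnect the fragment matrix. For random haplotypes on $m$ sites and independent sequencing errors, a polynomial-time algorithm recovers all haplotypes exactly once $\kappa$ exceeds a constant multiple of $\log m$. For $\kappa<m$ its failure probability is $e^{-\Omega(\kappa)}$, and for $k\ge3$ every estimator fails with probability $\Omega(3^{-\kappa})$. Reads may have any lengths and gaps, no expansion is assumed, and the dependence on the ploidy is polynomial. The guarantee extends to low-rank matrices with random discrete factors. For worst-case haplotypes the same task is NP-hard, already for triploids.

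## I. Introduction

Most animals carry two copies of each chromosome, while many crops, such as potato and sugarcane, carry four or more. The copies differ at isolated variant sites, and the list of alleles along one copy is called a haplotype. A sequencer returns reads, each of which reports the alleles of one unknown copy at some of the sites, with occasional errors. Haplotype assembly is the task of reconstructing all copies from the reads. Which sites appear together in a read depends on the platform, the library and the genome. This *read layout* is far from uniformly random.

A common formulation minimizes the minimum error correction (MEC) score. This is NP-hard even for diploids with gapless reads [2], although that case admits a quasi-polynomial approximation scheme [3]. Methods for polyploids use structured factorization [4], tensor decomposition [5] and spatial community detection [6]. Barik and Vikalo [1] treated the diploid problem as rank-one matrix completion and bounded the error of alternating minimization. Their analysis assumes uniformly sampled entries, which they note is only an approximation to real reads.

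Recovery of the true haplotypes is best understood for diploids, where two entries of a read give a noisy parity of two sites. The required number of randomly placed reads was studied in [7]. Semidefinite programming succeeds on graphs with a spectral gap [8], and efficient algorithms reach the information limit on lines, rings, grids and related graphs [9]. For general graphs, [10] gives cut conditions for maximum likelihood recovery from pairwise differences in a group. Related results concern block models on complete and geometric graphs [11], [12].

With three or more haplotypes, reads no longer measure differences in a group. Suppose that each site of a triploid has its variant allele on exactly one copy. Reads covering two sites can show that the variants lie on different copies, but not which copies. Such constraints cannot be composed along a path, and they encode graph coloring.

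In this paper we prove that, for random haplotypes, logarithmic vertex connectivity of the layout is nevertheless enough for exact recovery in polynomial time, at every ploidy. For fixed $k\ge3$, the error exponent of our algorithm is optimal up to a constant factor on each such layout. To our knowledge, no efficient exact recovery guarantee for general layouts was known for $k\ge3$.

The algorithm averages the solutions of many semidefinite programs, each built from a sparse random portion of the data. A single program is accurate only on average. We prove this by the Grothendieck inequality, following the ideas of [13], [14]. Averaging over subsamples is a form of bagging [15], and Finner's inequality [16] shows that it makes the failure probability exponentially small. The main task is to design subsamples for which both arguments apply on every layout.

### A. Notation

Vectors and matrices are written in bold, $[m]=\{1,\dots,m\}$, $\mathbf e_c$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. The symbol $\Omega$ without an argument denotes the set of observed entries.

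## II. Matrix Completion Formulation of Polyploid Haplotyping

### A. Brief background on matrix completion

Matrix completion asks for a low-rank $m\times n$ matrix given its entries on a set $\Omega\subseteq[m]\times[n]$. The standard theory takes $\Omega$ to be uniformly random [17]. Guarantees for a fixed $\Omega$ typically require a spectral gap [18], or bound a weighted average error [19]. When columns have few entries, one can still seek the row factor, which is known as one-sided completion [20].

Uniqueness of a completion is related to graph rigidity [21], where high vertex connectivity forces generic uniqueness [22]. High vertex connectivity also survives random vertex sampling [23]. These results suggest the following parameter, but they do not give algorithms for noisy data.

**Definition 1.** Regard $\Omega$ as a bipartite graph between $m\ge2$ *sites* (rows) and $n$ *reads* (columns). Its connectivity $\kappa$ is the least total number of sites and reads whose deletion leaves two sites in different components. We write
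$$\lambda=\min\{\kappa,m-1\}.$$

In particular, every site is covered by at least $\kappa$ reads.

### B. System model

The $k\ge2$ haplotypes are the columns of $\mathbf H\in\{\pm1\}^{m\times k}$. The number of entries $+1$ in a row $\mathbf h_i$ is the *dosage* of site $i$. Rows are independent. Each draws its dosage from a known distribution $\pi$ and places its entries $+1$ uniformly at random. We assume $\pi(1)>0$ and let $\pi_0$ be the smallest nonzero value of $\pi$.

Read $j$ comes from a haplotype $c_j$, chosen uniformly and independently. The matrix $M_{ij}=H_{ic_j}$ has rank at most $k$. The layout $\Omega$ is arbitrary but fixed in advance. An estimator *succeeds* if it returns $\mathbf H$ up to the order of its columns.

### C. Noise model

For $(i,j)\in\Omega$ we observe $R_{ij}$, which equals $-M_{ij}$ with a known probability $p_e<1/2$ and equals $M_{ij}$ otherwise. Errors are independent. The analysis uses only the following features of this model.

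**Definition 2.** A *factor model* with parameter $\Lambda\ge2$ consists of i.i.d. vectors $\mathbf u_i\in\mathbb R^r$ and, independently, i.i.d. vectors $\mathbf v_j\in\mathbb R^r$, where $r\le\Lambda$. Given these, the observations $Y_{ij}$ are independent, with a law that depends only on $(\mathbf u_i,\mathbf v_j)$. All laws are known, finitely supported and efficiently samplable. Writing $G_{ii'}=\langle\mathbf u_i,\mathbf u_{i'}\rangle$, we require:

- **(F1)** $\mathbb E\,\mathbf u_i\mathbf u_i^T=\mathbb E\,\mathbf v_j\mathbf v_j^T=\mathbf I$ and $\mathbb E[Y_{ij}\mid\mathbf u_i,\mathbf v_j]=\langle\mathbf u_i,\mathbf v_j\rangle$.
- **(F2)** $\|\mathbf u_i\|^2\le\Lambda$ and $|Y_{ij}|\le\Lambda$, and every $G_{ii'}$ is an integer multiple of a known $\Delta\ge1/\Lambda$.
- **(F3)** There is a group of orthogonal maps, each of which preserves the joint law of $((\mathbf u_i),(Y_{ij}))$ when applied to all the $\mathbf u_i$ at once. Every orbit in the support of $\mathbf u_i$ has probability at least $1/\Lambda$.

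An event holds *with high probability* (w.h.p.) if it fails with probability at most $(m\Lambda)^{O(1)}\exp(-\lambda/\Lambda^{O(1)})$. All proofs are in the Appendix.

**Lemma 1.** *Let $\bar h_i$ be the mean of the entries of $\mathbf h_i$. A known multiple of $R_{ij}/(1-2p_e)-\bar h_i$ follows a factor model with*
$$\Lambda=\frac{k^2}{\pi_0(1-2p_e)}.\tag{1}$$
*W.h.p., all the $\bar h_i$ can be computed from the reads, and $\mathbf H$ can be computed from these means and $\mathbf G$, up to column order.*

It therefore suffices to recover the Gram matrix $\mathbf G$ of a factor model.

## III. Polyploid Haplotyping via Subsampling and Merging

We assume that $\lambda\ge\Lambda^C\log m$ for a large absolute constant $C$, and set
$$b=\lfloor\lambda/500\rfloor,\qquad \varepsilon=\frac1{20\Lambda^2},\qquad \eta=\frac{\varepsilon^2}{16\Lambda}.$$
The algorithm maintains a partition of the sites into *parts*. A part is either a single *free* site or a *block* of at least $2b$ sites within which all entries of $\mathbf G$ are known. Initially every site is free. Each round reduces the number of parts.

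### A. Links

Suppose that there are $F$ free sites and $N$ blocks. A round uses a set $\mathcal S$ of parts, called *sources*, and parameters $d$ and $\theta$.

| Round | Condition | Sources $\mathcal S$ | $d$ | $\theta$ |
|---|---|---|---|---|
| Site round | $400F>bN$ | all free sites | $\lambda$ | $\lambda/2$ |
| Block round | $400F\le bN$ | all blocks | $b$ | $200$ |

A *link* of a source is a path $(x,j,y)$ in $\Omega$, where the *port* $x$ is a site of the source, $j$ is a read, and the *head* $y$ is a site outside the source.

**Lemma 2.** *Every free site has $\lambda$ links with distinct reads and distinct heads. Every block with at most $m-b$ sites has $b$ vertex-disjoint links. These can be found in polynomial time.*

Fix $d$ such links for each source. Links of different sources may overlap, and we classify them by how they do so.

- A link has **type I** if its read lies on at least $\theta/100$ links. The read is its *center*.
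- Among the remaining links, a link has **type II** if at least $\theta$ of them have its head. The head is its *center*.
- Any other link has **type III** if its head lies in a block.

At most $\theta F\le d|\mathcal S|/2$ links receive no type. We select a type that has at least $d|\mathcal S|/6$ links. For types I and II, let $n_c$ be the number of selected links with center $c$. These links have distinct sources.

In each block we also fix $b$ sites that are not ports, and call them its *proxies*. A free site is its own proxy.

### B. Trials

Let $\tau=1/(10\theta)$ and $\rho=\Lambda^{C_1}/d$. Here $C_1$ is a large absolute constant, and $C$ is chosen much larger than $C_1$. A *trial* has four steps.

**Step 1: nodes.** Mark each source independently with probability $\tau$. Independently, draw one uniform proxy from each block. The marked free sites and the drawn proxies form the set $\mathcal N$ of *nodes*.

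**Step 2: live links.** A link of the selected type is *live* if its source is marked and the following conditions hold.

- For types II and III, no other link through its read has a marked source, and its head is neither a node nor a site of a marked source.
- For type III, in addition, no other type III link with the same head has a marked source.

**Step 3: clusters.** Consider a live link $(x,j,y)$, and let $z$ be the node of its source. Put $\chi=1$ if the source is free and $\chi=G_{zx}$ if it is a block. The link gives $z$ the *feature*
$$\chi Y_{xj}\quad\text{(type I)},\qquad \chi Y_{xj}Y_{yj}\quad\text{(types II and III)}.\tag{2}$$
For types I and II, the live links with center $c$ form a *cluster* of weight $w_c=1/(\tau n_c)$. For type III, each live link forms its own cluster, of weight $w_c=1$. Such a cluster has a second node, the drawn proxy $z'$ of the block containing $y$, with feature $G_{z'y}$.

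We write $N_c$ for the set of nodes of cluster $c$, and $f_{cz}$ for their features.

**Step 4: fitting.** Keep each cluster independently with probability $\rho$. Using a deterministic solver, find a positive semidefinite matrix $\hat{\mathbf X}$, indexed by $\mathcal N$ and with diagonal entries at most $\Lambda$, that minimizes
$$\sum_{c\text{ kept}}w_c\sum_{x\ne z\in N_c}(X_{xz}-f_{cx}f_{cz})^2\tag{3}$$
over all such matrices, up to an additive error $\rho$.

### C. Merging

A *couple* $q$ specifies a pair of nodes in a possible cluster. For types I and II, it is an ordered pair of distinct links with a common center, together with a proxy of each source. For type III, it is one link, together with a proxy of its source and a proxy of its head's block. The two proxies are the *ends* of $q$.

The couple *occurs* in a trial if its links are live and its ends are nodes. We discard couples that cannot occur. Occurrence only prescribes some marks and some drawn proxies, and may forbid one proxy in one further block. It is therefore easy to run a trial conditioned on it.

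For a couple with ends $x,z$, define
$$e(q)=\mathbb E\big[(\hat X_{xz}-G_{xz})^2\;\big|\;q\text{ occurs}\big],\tag{4}$$
where the expectation is over both the data and the trial. We estimate $e(q)$ from $\lambda$ independent runs on *simulated* data. The couple is *reliable* if the estimate is at most $3\eta/4$. By Hoeffding's inequality, w.h.p.,
$$e(q)\le\eta/2\ \Longrightarrow\ q\text{ is reliable}\ \Longrightarrow\ e(q)\le\eta\qquad\text{for all }q.\tag{5}$$

We group couples into *families*. In a site round of type I or II, a family consists of all couples with a given center. In every other case, it consists of all couples with a given link or ordered pair of links.

We select a family in which at least $99\%$ of the couples are reliable. Two sites are *partners* if they are the ends of a reliable couple $q$ in this family. For partners $x,z$, let $g_{xz}=g_{zx}$ be the average of $\hat X_{xz}$ over $\lambda$ independent trials on the *actual* data, each conditioned on the occurrence of $q$. For sites in the same block, let $g_{xz}=G_{xz}$.

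New entries of $\mathbf G$ are computed by the rule
$$G_{xx'}\leftarrow\text{the multiple of }\Delta\text{ nearest to }\frac1{|Z|}\sum_{z\in Z}g_{xz}g_{x'z}.\tag{6}$$
It is used in one of three moves.

- **Creation** (site round, type I or II). Among the $n_c$ sources at the selected center, those with at most $n_c/5$ other sources that are not their partners form a new block. For $x,x'$ in this block, apply (6) with $Z$ equal to their common partners.
- **Absorption** (site round, type III). The family involves a free site $x$ and a block $B$. Add $x$ to $B$, applying (6) with $Z$ equal to the partners of $x$.
- **Union** (block round). The family involves two blocks $B,B'$. Let $Z'$ be the set of sites of $B'$ with at least $b/2$ partners. For each $z'\in Z'$, compute $G_{xz'}$ for all $x\in B$ as in absorption, and reset $g_{xz'}$ to this value. Then apply (6) with $Z=Z'$ to all pairs in $B\times B'$, and unite the blocks.

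> **Algorithm 1: Gram matrix recovery by subsampling and merging**
>
> **Require:** the layout $\Omega$ and the observations $Y_{ij}$.
>
> 1. Make every site free.
> 2. While no block has more than $m-b$ sites:
>    - Choose the sources, links, type and proxies.
>    - Find the reliable couples by simulation, and select a family. Abort if no family qualifies.
>    - Compute $g_{xz}$ for all partners, and make the corresponding move.
> 3. Let $B$ be the large block. For $x\notin B$ and $z\in B$, average $Y_{xj}Y_{yj}G_{yz}$ over the links $(x,j,y)$ of Lemma 2 with $y\in B\setminus\{z\}$. Round to a multiple of $\Delta$ to obtain $g_{xz}=G_{xz}$.
> 4. Compute the remaining entries by (6) with $Z=B$.
>
> **Output:** $\mathbf G$.

**Remark 1.** The partitions, links, reliable couples and sets $Z$ depend only on $\Omega$ and the simulations. They are independent of the actual data. This allows all rounds to reuse the same reads, whereas the analysis in [1] draws fresh samples in each iteration.

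## IV. Analysis of Performance

Our main result is the following guarantee.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Lambda$ be given by (1), and let $\Omega$ be any layout with*
$$\lambda=\min\{\kappa,m-1\}\ge\Lambda^C\log m.\tag{7}$$
*Then Algorithm 1, combined with Lemma 1, runs in time polynomial in $m$, $n$ and $\Lambda$, and recovers all $k$ haplotypes exactly with probability at least $1-\exp(-\lambda/\Lambda^C)$.*

The same parameter limits every estimator.

**Theorem 2.** *Let $k\ge3$. On every layout, every estimator fails with probability at least $(\pi_0/k)^2\,3^{-\kappa}$, even when $p_e=0$.*

**Corollary 1.** *Fix $k\ge3$, $\pi$ and $p_e$. There are $A,a>0$ such that the following holds on every layout with $\kappa<m$. If some estimator fails with probability $\delta\le m^{-A}$, then the algorithm of Theorem 1 fails with probability at most $\delta^a$. When it succeeds, its MEC score is at most the number of sequencing errors.*

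Theorem 1 is a special case of a result on matrix completion.

**Theorem 3.** *For every factor model with parameter $\Lambda$ and every layout satisfying (7), Algorithm 1 runs in polynomial time and returns $\mathbf G$ with probability at least $1-\exp(-\lambda/\Lambda^C)$.*

We next describe the two stages of its proof. The lemmas below concern a round in which the entries stored in the blocks are correct.

### A. Analysis of a single trial

The first lemma bounds the error on all clusters, including those that were not kept.

**Lemma 3.** *Condition on Step 1 of a trial and on the vectors of the nodes. Let*
$$D(\mathbf X)=\sum_cw_c\sum_{x\ne z\in N_c}(X_{xz}-G_{xz})^2.$$
*Then*
$$\mathbb E\,D(\hat{\mathbf X})\le1+O(\Lambda^7)\Big(\frac{|\mathcal N|}{\rho}\sum_cw_c^2|N_c|^3\Big)^{1/2}.\tag{8}$$

All features in a cluster depend on one random center, so a large cluster does not supply independent pairs. The proof instead uses the product form of (3). Since $w_c|N_c|$ is typically bounded, (8) handles clusters of all sizes at once. This is why read lengths and coverage need not be bounded or regular.

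**Lemma 4.** *If (5) holds, then in some family at least $99\%$ of the couples are reliable.*

### B. Convergence analysis

Say that $x$ is *anchored* to a set $Z$ if
$$\frac1{|Z|}\sum_{z\in Z}(g_{xz}-G_{xz})^2\le\varepsilon^2.$$
A site of a block is anchored to every nonempty subset of that block.

**Lemma 5.** *Assume (5). Let $Z$ be a set of at least $b/2$ partners of $x$, chosen independently of the data. Then $x$ is anchored to $Z$ w.h.p.*

The reason is that a trial uses any given read, or any given site other than the two ends, with probability only $O(\rho)$. The average over trials is therefore concentrated with respect to the haplotypes as well as the sequencing errors.

**Lemma 6.** *Let $Z$ be a set of at least $b/2$ sites, chosen independently of the data. W.h.p., rule (6) is correct for all $x,x'$ anchored to $Z$, including $x=x'$.*

Each move thus ends with exact values, and errors do not accumulate between rounds.

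## V. Results and Discussions

### A. Examples

*Contiguous reads.* Suppose that every window of $w\le m$ consecutive sites is contained in at least $w$ reads. After deleting at most $w-2$ sites and reads, any two consecutive remaining sites lie in a common window, and hence in a remaining read. Thus $\kappa\ge w-1$, and Theorem 1 applies once $w\ge1+\Lambda^C\log m$. Such a layout can be a narrow band, with vanishing spectral gap.

*Low-rank matrices.* Let $\mathbf U$ and $\mathbf V$ have $r$ columns of independent random signs. Observe $\mathbf U\mathbf V^T$ on $\Omega$ with i.i.d. centered noise, of a known law with finite support in $[-1,1]$. This is a factor model with $\Lambda=r+1$, where the group in (F3) consists of coordinate sign changes. By Theorem 3, $\mathbf U\mathbf U^T$ can be recovered exactly from every pattern with $\lambda\ge(r+1)^C\log m$.

### B. Limits of the guarantee

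Some assumption on the haplotypes is necessary.

**Proposition 1.** *Let $k=3$ and fix $p_e<1/2$. Consider fixed pairs $(\Omega,\mathbf H)$ with $\kappa\ge\sqrt m$ on which maximum likelihood succeeds with probability at least $1-1/m$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm succeeds with probability at least $1/2$ on all of them.*

Our results determine the error exponent up to a constant factor when $\kappa$ is a sufficiently large multiple of $\log m$. They do not locate a sharp threshold. The independence of the rows of $\mathbf H$ excludes linkage disequilibrium. The polynomial bounds have not been optimized, and we report no experiments.

## VI. Conclusion

Uniform sampling is not needed for provable haplotype assembly. For random haplotypes of any fixed ploidy, logarithmic connectivity of the fragment matrix suffices for exact recovery in polynomial time. For three or more haplotypes, the same connectivity limits the reliability of every estimator. It remains open whether the exact information threshold for polyploids can be reached efficiently on every layout.

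## Appendix: Proofs of Lemmas and Theorems

### A. Preliminaries

Besides Hoeffding's inequality and the theorems of König and Menger, we use three standard results. Below, the $\sigma_c$ are independent uniform signs.

**Grothendieck's inequality** (see [14]). If $\mathbf X$ is positive semidefinite with diagonal entries at most $L$, then for every real matrix $\mathbf A$,
$$\Big|\sum_{x,z}A_{xz}X_{xz}\Big|\le2L\max_{\mathbf s,\mathbf s'\text{ sign vectors}}\mathbf s^T\mathbf A\mathbf s'.$$

**Symmetrization and contraction** [24, Lemma 6.3 and Theorem 4.12]. For independent bounded random functions $\ell_c$,
$$\mathbb E\sup\Big|\sum_c(\ell_c-\mathbb E\ell_c)\Big|\le2\,\mathbb E\sup\Big|\sum_c\sigma_c\ell_c\Big|.$$
If $\phi_c$ is $L_c$-Lipschitz and $\phi_c(0)=0$, then for every bounded set $T$,
$$\mathbb E\sup_{\mathbf t\in T}\Big|\sum_c\sigma_c\phi_c(t_c)\Big|\le2\,\mathbb E\sup_{\mathbf t\in T}\Big|\sum_c\sigma_cL_ct_c\Big|.$$

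**Finner's inequality** [16]. Let $\xi_v$ be independent random variables. Let $\psi_t\ge0$ be finitely many functions, where $\psi_t$ depends only on $(\xi_v)_{v\in J_t}$. If $a_t\ge0$ and $\sum_{t:v\in J_t}a_t\le1$ for all $v$, then
$$\mathbb E\prod_t\psi_t^{a_t}\le\prod_t(\mathbb E\psi_t)^{a_t}.$$

We need the following consequence. Let $(p_t)$ be a probability distribution with $\sum_{t:v\in J_t}p_t\le\gamma$ for all $v$. Let $W_t\in[-L,L]$ depend only on $(\xi_v)_{v\in J_t}$, and put $W=\sum_tp_tW_t$. Taking $\psi_t=e^{s(W_t-\mathbb EW_t)}$ and $a_t=p_t/\gamma$, Hoeffding's lemma gives
$$\mathbb E\,e^{s(W-\mathbb EW)/\gamma}\le e^{s^2L^2/(2\gamma)}.$$
Consequently,
$$\Pr\big(|W-\mathbb EW|\ge u\big)\le2e^{-u^2/(2L^2\gamma)}.\tag{9}$$

### B. Links and trials

**Proof of Lemma 2.** For a free site $x$, consider the incidence graph between the reads covering $x$ and the other sites. If it has no matching of size $\lambda$, it has a vertex cover of size less than $\lambda$. Deleting this cover separates $x$ from all other remaining sites. At least one such site remains because $\lambda\le m-1$. This contradicts $\lambda\le\kappa$.

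For a block $B$, both $B$ and its complement have at least $b$ sites. Deleting fewer than $b$ vertices leaves a site in each, and these two sites remain connected. Menger's theorem gives $b$ vertex-disjoint paths from $B$ to its complement. Each path contains a link. Matchings and disjoint paths can be found by maximum flow. ∎

**Proof of Lemma 3.** We first check that the clusters give independent, unbiased observations. The rules for live links ensure that distinct clusters use disjoint sets of reads. Apart from nodes, whose vectors are fixed, their features also involve disjoint sets of sites. Hence the clusters are independent.

Consider a live link $(x,j,y)$ with source node $z$. If the source is a block, then $x$ is not a node, and (F1) gives
$$\mathbb E[\chi\mathbf u_x]=\mathbb E[\mathbf u_x\mathbf u_x^T]\,\mathbf u_z=\mathbf u_z.$$
If the source is free, then $\chi\mathbf u_x=\mathbf u_z$.

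For type I, the features in a cluster are therefore independent given $\mathbf v_j$, with means $\langle\mathbf u_z,\mathbf v_j\rangle$. For types II and III, they are independent given $\mathbf u_y$, with means $\langle\mathbf u_z,\mathbf u_y\rangle$. Here we use that live links of these types have distinct reads. Since $y$ is not a node, (F1) gives in all cases
$$\mathbb E[f_{cx}f_{cz}]=G_{xz}\quad(x\ne z\in N_c),\qquad |f_{cx}|\le\Lambda^3.$$

Let $\delta_c$ indicate that cluster $c$ is kept, and put
$$\ell_c(\mathbf X)=\delta_cw_c\sum_{x\ne z\in N_c}\big(X_{xz}^2-2X_{xz}f_{cx}f_{cz}\big).$$
Then $\sum_c\mathbb E\ell_c(\mathbf X)=\rho\,(D(\mathbf X)-D(\mathbf 0))$. The restriction of $\mathbf G$ to the nodes is feasible for (3) and has $D=0$. Hence
$$\rho D(\hat{\mathbf X})\le\rho+2\sup_{\mathbf X}\Big|\sum_c(\ell_c-\mathbb E\ell_c)(\mathbf X)\Big|.\tag{10}$$

We symmetrize and first treat the term linear in $\mathbf X$. Include for the moment the pairs $x=z$, and extend $\mathbf f_c=(f_{cz})$ by zero outside $N_c$. For sign vectors $\mathbf s,\mathbf s'$,
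$$\langle\mathbf f_c,\mathbf s\rangle\langle\mathbf f_c,\mathbf s'\rangle=\Big\langle\mathbf f_c,\frac{\mathbf s+\mathbf s'}2\Big\rangle^2-\Big\langle\mathbf f_c,\frac{\mathbf s-\mathbf s'}2\Big\rangle^2.$$
Grothendieck's inequality thus gives
$$\sup_{\mathbf X}\Big|\sum_c\sigma_c\delta_cw_c\,\mathbf f_c^T\mathbf X\mathbf f_c\Big|\le4\Lambda\sup_{\mathbf s\in[-1,1]^{\mathcal N}}\Big|\sum_c\sigma_c\delta_cw_c\langle\mathbf f_c,\mathbf s\rangle^2\Big|.$$
The square function is $2\Lambda^3|N_c|$-Lipschitz on the range of $\langle\mathbf f_c,\mathbf s\rangle$. Apply contraction conditionally on the $\delta_c$ and the features. The expectation of the right side is at most
$$
\begin{aligned}
O(\Lambda^4)\sum_{z\in\mathcal N}\mathbb E\Big|\sum_{c:\,z\in N_c}\sigma_c\delta_cw_c|N_c|f_{cz}\Big|
&\le O(\Lambda^7)\sum_{z\in\mathcal N}\Big(\rho\sum_{c:\,z\in N_c}w_c^2|N_c|^2\Big)^{1/2}\\
&\le O(\Lambda^7)\Big(\rho\,|\mathcal N|\sum_cw_c^2|N_c|^3\Big)^{1/2}.
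\end{aligned}\tag{11}
$$

The added diagonal pairs contribute at most $\Lambda\sum_z\mathbb E|\sum_c\sigma_c\delta_cw_cf_{cz}^2|$, which obeys the same bound.

For the quadratic term, the matrix $(X_{xz}^2)$ is positive semidefinite by the Schur product theorem, and its diagonal is at most $\Lambda^2$. The same argument applies with every feature replaced by $1$. Substituting into (10) proves (8). ∎

**Proof of Lemma 4.** Put $a=\tau|\mathcal S|$. We claim that
$$a=\Omega(1),\qquad \mathbb E|\mathcal N|=O(a),\qquad \mathbb E\sum_cw_c^2|N_c|^3=O(ad).\tag{12}$$
In a block round, $\tau=1/2000$ and $|\mathcal N|=N=|\mathcal S|$. In a site round, $\tau=1/(5\lambda)$, either $F=m$ or $F>b/400$, and $\mathbb E|\mathcal N|=\tau F+N\le\tau F+400F/b$. This proves the first two claims.

For types I and II, $|N_c|$ is at most a binomial variable with mean $\tau n_c\ge1/1000$. Its third moment is $O((\tau n_c)^3)$, so $\mathbb E\,w_c^2|N_c|^3=O(\tau n_c)$. For type III, clusters have two nodes and weight one, and each link is live with probability at most $\tau$. Summing proves the third claim.

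Next we count couples. Call an ordered pair of distinct links at a center *compatible* if both can be live at once. For type I, all pairs are compatible. For type II, a pair is incompatible only if the read of one link also lies on a link of the other's source. Each such read lies on fewer than $\theta/100$ links, and $n_c\ge\theta$. The number of incompatible ordered pairs is therefore at most
$$2n_c(\theta/100-1)\le0.02\,n_c(n_c-1).\tag{13}$$

Take a compatible pair, or a single link of type III, and suppose its sources are marked. Being live then requires at most $2\theta$ other sources to be unmarked, and the head not to be a drawn proxy. This has probability at least
$$1-2\theta\tau-1/b\ge1/2.\tag{14}$$

Give each couple the mass $\mu(q)=w_c\Pr(q\text{ occurs})$, where $w_c$ is the weight of its cluster. The selected type has at least $d|\mathcal S|/6$ links, and every center has $n_c\ge2$. By (13) and (14),
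$$\sum_q\mu(q)=\Omega(ad).$$
By definition, $\sum_q\mu(q)e(q)\le\mathbb ED(\hat{\mathbf X})$. Lemma 3, the Cauchy–Schwarz inequality and (12) now give
$$\frac{\sum_q\mu(q)e(q)}{\sum_q\mu(q)}=O\Big(\frac{\Lambda^7}{\sqrt{\rho d}}+\frac1d\Big)\le\frac{\eta}{400},$$
provided $C_1$ and $C$ are large enough.

By Markov's inequality and (5), unreliable couples carry at most $1/200$ of the total mass. The same is then true within some family. By (14), the masses within a family differ by at most a factor of two. At most $1\%$ of the couples in that family are unreliable. ∎

### C. Convergence proofs

**Proof of Lemma 5.** Fix $z\in Z$, and let $q$ be the couple used for $g_{xz}$. Let $W$ be the expectation of $\hat X_{xz}$ over a trial conditioned on $q$, with the data held fixed.

Represent $Y_{ij}$ as a function of $\mathbf u_i$, $\mathbf v_j$ and an independent noise variable. Condition on $\mathbf u_x$ and $\mathbf u_z$. The data are then generated by the following independent variables: the vector of each other site and, for each read, its vector together with the noise variables of its entries.

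The output of a trial depends only on the vectors of its nodes and on the sites and reads in its kept clusters. Conditioned on $q$, a site other than $x,z$ is a node with probability $O(1/\lambda)$. A read, or a site that is not a node, is used by at most one cluster, and that cluster is kept with probability $\rho$. Each variable is therefore used with probability $O(\rho)$.

Since $|\hat X_{xz}|\le\Lambda$, inequality (9) shows that w.h.p. $W$ is within $\varepsilon/4$ of
$$\beta_z(\mathbf u_x,\mathbf u_z)=\mathbb E[W\mid\mathbf u_x,\mathbf u_z].$$
Hoeffding's inequality for the $\lambda$ sampled trials gives $|g_{xz}-W|\le\varepsilon/4$ w.h.p. Thus w.h.p.
$$|g_{xz}-\beta_z|\le\varepsilon/2\qquad\text{for all }z\in Z.\tag{15}$$

By Jensen's inequality, $\mathbb E(\beta_z-G_{xz})^2\le e(q)\le\eta$. A trial reads only observations and entries of $\mathbf G$, and orthogonal maps preserve $\mathbf G$. By (F3), the function
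$$\mathbb E\big[(\beta_z-G_{xz})^2\mid\mathbf u_x\big]$$
is therefore constant on orbits. Each orbit has probability at least $1/\Lambda$, so this function is at most $\Lambda\eta=\varepsilon^2/16$ for *every* value of $\mathbf u_x$.

Given $\mathbf u_x$, the variables $(\beta_z-G_{xz})^2$ for $z\in Z$ are independent, because each depends only on $\mathbf u_z$. They lie in $[0,4\Lambda^2]$. By Hoeffding's inequality, their average is at most $\varepsilon^2/4$ w.h.p. Combining this with (15) by the triangle inequality proves the lemma. ∎

**Proof of Lemma 6.** Hoeffding's inequality, applied to each of the $r^2$ entries, gives the spectral norm bound
$$\Big\|\frac1{|Z|}\sum_{z\in Z}\mathbf u_z\mathbf u_z^T-\mathbf I\Big\|\le\varepsilon$$
w.h.p. On this event, the average of $G_{xz}G_{x'z}$ over $Z$ is within $\varepsilon\Lambda$ of $G_{xx'}$. The averages of $G_{xz}^2$ and $G_{x'z}^2$ are at most $(1+\varepsilon)\Lambda$.

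If $x$ and $x'$ are anchored, the Cauchy–Schwarz inequality bounds the error of the average in (6) by
$$\varepsilon\Lambda+2\varepsilon\sqrt{(1+\varepsilon)\Lambda}+\varepsilon^2\le5\varepsilon\Lambda=\frac1{4\Lambda}<\frac\Delta2.$$
Rounding gives the exact value. ∎

**Proof of Theorem 3.** Consider an idealized run in which every round starts with the true entries of $\mathbf G$ inside its blocks. The real run agrees with it until the first error. By Remark 1, we may apply the lemmas to the idealized run and take a union bound.

W.h.p., (5) holds in every round, so by Lemma 4 the algorithm does not abort. We check that all sets used by the moves are large enough.

*Creation.* By (13), at least $97\%$ of the ordered pairs of distinct sources at the center are partners. At most $0.15\,n_c$ sources have more than $n_c/5$ other sources that are not partners. The new block thus has at least
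$$0.8\,n_c\ge\lambda/250\ge2b$$
sites. Any two of them have at least $0.6\,n_c-2\ge b/2$ common partners.

*Absorption.* The family has one couple for each proxy of $B$, except possibly the head of the link. Hence $x$ has at least $0.99(b-1)\ge b/2$ partners.

*Union.* At least $0.99\,b(b-1)>\frac34b^2$ pairs of proxies are partners. Hence at least $b/2$ proxies of $B'$ have at least $b/2$ partners each, so $|Z'|\ge b/2$.

Lemmas 5 and 6 now show that every application of (6) is correct w.h.p. In the second stage of a union, the sites of both blocks are anchored to $Z'$ because their values on $Z'$ are exact. Each move reduces the number of parts, so there are at most $m$ rounds.

When the loop ends, fewer than $b$ sites lie outside $B$, so all of them are free. Each average in step 3 uses at least $\lambda-b$ links with distinct reads and heads. Given $\mathbf u_x$ and $\mathbf u_z$, its terms are independent, bounded by $\Lambda^3$, and have mean
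$$\mathbb E[G_{xy}G_{yz}\mid\mathbf u_x,\mathbf u_z]=G_{xz}.$$
By Hoeffding's inequality, step 3 is correct w.h.p. Step 4 is then correct w.h.p. by Lemma 6.

There are $m^{O(1)}$ couples, trials and events in total. Each trial solves a semidefinite program of polynomial size to inverse-polynomial accuracy, so the running time is polynomial. The failure probability is at most $(m\Lambda)^{O(1)}\exp(-\lambda/\Lambda^{O(1)})$, with exponents that do not depend on $C$. Under (7), this is at most $\exp(-\lambda/\Lambda^C)$ when $C$ is large enough. ∎

### D. Haplotype and MEC proofs

**Proof of Lemma 1.** Let $\mathbf P$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $\mathbf s_i=\mathbf P\mathbf h_i=\mathbf h_i-\bar h_i\mathbf 1$. Permutation symmetry gives $\mathbb E\,\mathbf s_i\mathbf s_i^T=\alpha\mathbf P$ for a known $\alpha$. We always have $\|\mathbf s_i\|^2\le k$, and a row of dosage one has $\|\mathbf s_i\|^2=4(k-1)/k$. Hence $4\pi_0/k\le\alpha\le2$.

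Working in $\mathbf 1^\perp$, define
$$\mathbf u_i=\frac{\mathbf s_i}{\sqrt\alpha},\qquad \mathbf v_j=\sqrt k\,\mathbf P\mathbf e_{c_j},\qquad Y_{ij}=\sqrt{\frac k\alpha}\Big(\frac{R_{ij}}{1-2p_e}-\bar h_i\Big).$$
Then (F1) holds, and the bounds in (F2) follow from (1). Moreover,
$$\alpha G_{ii'}=\langle\mathbf h_i,\mathbf h_{i'}\rangle-k\bar h_i\bar h_{i'}\tag{16}$$
is an integer multiple of $1/k$. We may thus take $\Delta=1/(k\alpha)\ge1/\Lambda$. Coordinate permutations give (F3), with each orbit containing a dosage class.

Given $\mathbf h_i$, the values $R_{ij}/(1-2p_e)$ at site $i$ are independent with mean $\bar h_i$, and there are at least $\kappa$ of them. The possible values of $\bar h_i$ are $2/k$ apart. By Hoeffding's inequality, rounding the averages recovers all the $\bar h_i$ w.h.p.

Each of the $k$ rows $2\mathbf e_c-\mathbf 1$ appears in $\mathbf H$, except with probability at most $k(1-\pi_0/k)^m$. Using the dosages and (16), we can find $k$ sites of dosage one with distinct rows. For any site $i$, the identities
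$$\langle\mathbf h_i,2\mathbf e_c-\mathbf 1\rangle=2H_{ic}-k\bar h_i$$
then determine $\mathbf h_i$, up to one common ordering of the coordinates. ∎

**Proof of Theorem 1.** Combine Lemma 1 and Theorem 3, increasing $C$ if necessary. ∎

**Proof of Theorem 2.** Let $X$ be a set of $\kappa$ sites and reads whose deletion separates two sites $x$ and $x'$. Let $K$ be the component of $x$ after the deletion. Let $\mathcal E$ be the event that:

- every site $i\in X$ has $H_{i1}=H_{i2}$;
- every read $j\in X$ has $c_j\notin\{1,2\}$;
- $\mathbf h_x=\mathbf h_{x'}=2\mathbf e_1-\mathbf 1$.

Among any three signs, two are equal, so symmetry gives $\Pr(H_{i1}=H_{i2})\ge1/3$. Also $\Pr(c_j\notin\{1,2\})\ge1/3$. Thus $\Pr(\mathcal E)\ge(\pi_0/k)^23^{-\kappa}$.

Exchange haplotypes $1$ and $2$ at all sites of $K$, and exchange the origins $1$ and $2$ for all reads of $K$. This map preserves probabilities. On $\mathcal E$, it changes no entry $M_{ij}$ with $(i,j)\in\Omega$.

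After the exchange, however, the rows at $x$ and $x'$ differ. The image of $\mathcal E$ is therefore disjoint from $\mathcal E$, and the new haplotype matrix is not a column permutation of the old one. An outcome in $\mathcal E$ and its image are equally likely and give the same distribution of reads. The estimator's success probabilities on the two sum to at most one. Its failure probability is thus at least $\Pr(\mathcal E)$. ∎

**Proof of Corollary 1.** For $A$ large, Theorem 2 gives $\lambda=\kappa\ge\frac12\log_3(1/\delta)$. Increasing $A$ ensures (7), and Theorem 1 then gives failure probability at most $\delta^a$. Assigning each read to its true haplotype produces exactly one mismatch per sequencing error, which bounds the MEC score. ∎

**Proof of Proposition 1.** Satisfiability is hard under randomized reductions even for formulas promised to have at most one solution [25]. It also reduces to 3-coloring in a way that preserves the number of solutions, counted up to renaming colors [26]. Hence, unless $\mathrm{NP}=\mathrm{RP}$, one cannot efficiently color graphs promised to have a unique 3-coloring up to renaming.

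Take such a graph on $t$ vertices, with $t$ large. It is connected, and its coloring uses all three colors. Replace each vertex by $t$ copies and each edge by a complete bipartite graph. The new graph has $m=t^2$ vertices and is $t$-connected.

It is still uniquely colorable. Indeed, any choice of one copy per vertex induces the original graph. Changing one chosen copy leaves at least two color classes represented by unchanged vertices, which forces the color of the new copy.

Place $m^2$ reads of length two on each edge, so that $\kappa\ge t=\sqrt m$. Give a site of color $c$ the row $2\mathbf e_c-\mathbf 1$. Before errors, each read is uniform on $(+,-)$, $(-,+)$ and $(-,-)$. The reads can therefore be generated without knowing the coloring.

Since $p_e<1/2$, any haplotype matrix with the same read distribution on every edge has dosage one at every site and describes a proper coloring. It is thus a column permutation of $\mathbf H$. Every other matrix changes the distribution of at least $m^2$ independent reads. By the Chernoff bound, its likelihood reaches that of $\mathbf H$ with probability at most $e^{-\gamma m^2}$, where $\gamma>0$ depends only on $p_e$.

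A union bound over the $8^m$ matrices shows that maximum likelihood succeeds with probability at least $1-1/m$. An efficient algorithm as in the statement would therefore recover the coloring. ∎
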